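\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Harm}{\mathcal{R}^{\mathrm{Harm}}}
\newcommand{\ks}{{k^*}}

\title{A Short Proof of the Harmonic Rule's Guarantee\\ for Decentralized Verifiable Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A client who outsources a verifiable computation may want many providers to carry it out, so that she depends on no single one. Gong, Kate, Psomas and Terzoglou model this as a game in which the budget is fixed and costlier providers are faster. Their Harmonic Rule pays $\frac1m,\frac1{m+1},\dots$ in order of submission. Their theorem states that if the budget could cover the costs of $\ks$ providers, then pure Nash equilibria exist and each has at least $(1-1/e)\ks-8$ participants.

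We give a short, self-contained proof in the same model, with simultaneous submissions ranked by any fixed priority order. A sequence of posted prices produces an equilibrium, and one chain of inequalities bounds the size of every equilibrium. The argument avoids an incorrect step in the original proof and improves the guarantee to $\lfloor(1-1/e)\ks\rfloor$. It also gives the rule's exact worst case, which is the largest $\ell\le\ks$ with $\frac1{\ks}+\frac1{\ks-1}+\dots+\frac1{\ks-\ell+1}\le1$.
\end{abstract}

\section{Introduction}

Blockchain protocols often hand expensive work, such as producing a zero-knowledge proof, to outside providers. The result is cheap to check, so wrong answers are easy to reject. A sole provider can still crash or refuse a request, however. The client therefore has reason to pay several providers for the same task, although she does not know their costs.

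Gong, Kate, Psomas and Terzoglou~\cite{GKPT} ask how many providers a fixed budget can attract. Their benchmark $\ks$ is the number that the client could afford if she knew the costs. They study, among other things, \emph{non-revelation} mechanisms, in which the client collects no bids and only announces how submission times determine payments. Splitting the budget equally attracts at least $\ks/2$ providers. Their main technical result~\cite[Theorem~3.3]{GKPT} is that the \emph{Harmonic Rule} always has a pure Nash equilibrium, and that every such equilibrium has at least $(1-1/e)\ks-8$ participants.

Their proof is, to our knowledge, the only earlier one. Existence is shown by an induction with three cases, the last of which exchanges two agents and rechecks all incentives. The bound uses a two-sided estimate of harmonic sums from~\cite{FPV}, an auxiliary claim that twenty further terms exceed the budget, and numerical checks of small cases. The purpose of this paper is \emph{to prove the full theorem directly from the definition of the rule}.

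\subsection{Our contribution}

We keep the model of~\cite{GKPT}: costlier agents are faster, agents may delay their submissions, and an indifferent agent participates. Simultaneous submissions are ranked by an arbitrary fixed priority order. Let $L(k)$ be the number of terms of $\frac1k,\frac1{k-1},\dots,1$, taken from the left, that fit in a unit budget.

In Section~\ref{subsec:main} we prove that the Harmonic Rule has a pure Nash equilibrium, and that every such equilibrium has at least $L(\ks)\ge\lfloor(1-1/e)\ks\rfloor$ participants (Theorem~\ref{thm:main}). This implies~\cite[Theorem~3.3]{GKPT} for every $\ks$. Agents with identical costs show that $L(\ks)$ is the exact worst case (Proposition~\ref{prop:identical}).

Each half of the proof rests on one observation. For existence, we offer harmonically decreasing prices to the agents from fastest to slowest, and start from the highest price $1/q$ at which this stays within budget. The agents who accept form an equilibrium. For the bound, we consider the slowest absent agent. If $s$ agents are slower than she is, her cost is at most $1/(\ks-s)$. By entering she would overtake these same $s$ agents, which lowers the denominator of her reward by $s$ as well. Hence $s$ cancels. The only estimate needed is a comparison of a sum with an integral, which turns $L(\ks)$ into the constant $1-1/e$. Tracking the entrant's rank also repairs an incorrect step in the original proof (Remark~\ref{rem:gap}).

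In Section~\ref{subsec:opt} we restate the impossibility argument of~\cite[Theorem~3.4]{GKPT} without its final approximations. It shows that no reward-monotone mechanism guarantees more than $L(\ks)$ participants (Theorem~\ref{thm:opt}). As in~\cite{GKPT}, the hard instances have agents with equal times and different costs, so this statement concerns a somewhat larger class of instances, which we call \emph{ordered}. Theorem~\ref{thm:main} holds on that class too. We do not revisit the results of~\cite{GKPT} on efficiency or on revelation mechanisms.

\subsection{Related work}

\textbf{The Harmonic Rule.} The model, the rule and the constant $1-1/e$ are due to Gong et al.~\cite{GKPT}. So is the idea of examining a cheapest absent agent and bounding her cost by averaging. The sum that defines $L(k)$ appears in their impossibility proof. What we add is the explicit equilibrium and the cancellation described above.

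\textbf{Entry games and contests.} Building a pure equilibrium by admitting players in a suitable order is a familiar technique. Berry~\cite{Berry} uses it for market entry, and Goldberg et al.~\cite{GGKV} give a related construction for a class of two-action ranking games. For a fixed starting price, our sequence of offers is the classical earliest-deadline greedy rule for unit-length jobs (see Moore~\cite{Moore}), with reciprocal costs as deadlines. Here a reward depends on the number of entrants as well as on rank, and the choice of starting price accounts for this.

\textbf{Budgeted and decentralized procurement.} Singer~\cite{Singer} introduced budget-feasible truthful mechanisms, and Anari, Goel and Nikzad~\cite{AGN} obtained the optimal ratio $1-1/e$ for additive values in large markets. In the blockchain setting, Garimidi, Neuder and Roughgarden~\cite{GNR} design auctions that spread work across providers, while Bahrani, Neuder and Weinberg~\cite{BNW} study procurement when some providers are adversarial. These models differ from the one studied here, and our proofs use no outside results.

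\section{Preliminaries}

A client has a budget of $1$ and a deadline $T$. Each of $n$ agents has a type $(c_i,t_i)$: at cost $c_i\ge0$, agent $i$ can have a solution ready at time $t_i\le T$. As in~\cite{GKPT}, some agent has cost below $1$, and
\begin{equation}\label{eq:model}
c_i>c_j\quad\Longrightarrow\quad t_i<t_j .
\end{equation}

\textbf{Non-revelation mechanisms.} Agent $i$ either stays \emph{absent} or \emph{participates} by submitting at a time of her choice in $[t_i,T]$. A mechanism maps these actions to non-negative rewards of total at most $1$. An agent's utility is her reward, less her cost if she participates. An \emph{equilibrium} is a pure Nash equilibrium under the convention of~\cite{GKPT} that indifference is resolved in favor of participating.

Participants are ranked by submission time, with ties broken by a fixed priority order.\footnote{The statement of~\cite[Theorem~3.3]{GKPT} ranks the submissions without naming a tie-breaking rule. Example~2.1 there breaks ties lexicographically. We allow any fixed order.} We number the agents \emph{from fastest to slowest}, that is, by increasing $t_i$ and then by priority. If agent $j$ submits at $t_j$, she is then ranked ahead of every participant $i>j$, whenever $i$ submits. Submitting later never improves her rank.

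Call an instance \emph{ordered} if $c_1\ge c_2\ge\dots\ge c_n$ in this numbering. By~\eqref{eq:model}, every instance of the model is ordered, whatever the priority order. This is the only consequence of~\eqref{eq:model} that we use.

\begin{definition}[Harmonic Rule~\cite{GKPT}]
For $\ell\ge0$, let $m_\ell$ be the least positive integer $m$ with $\sum_{x=m}^{m+\ell-1}\frac1x\le1$. When $\ell$ agents participate, $\Harm$ pays $\frac1{m_\ell+p}$ to the participant who has $p$ participants ranked ahead of her. Absent agents receive nothing.
\end{definition}

\textbf{Decentralization.} Participation is measured against what a fully informed client could buy.

\begin{definition}[Decentralization~\cite{GKPT}]
Let $\ks=\max\{|S|:S\subseteq[n],\ \sum_{i\in S}c_i\le1\}$. A mechanism is \emph{$\alpha$-decentralized} if each of its equilibria has at least $\alpha\ks$ participants.
\end{definition}

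\paragraph{Useful technical facts.}
The sum that defines $m_\ell$ does not increase with $m$. So for every integer $q\ge1$,
\begin{equation}\label{eq:m}
m_\ell\le q\quad\Longleftrightarrow\quad\sum_{x=q}^{q+\ell-1}\frac1x\le1 .
\end{equation}
For an integer $k\ge1$, let $L(k)$ be the largest $\ell\le k$ with $\sum_{x=k-\ell+1}^{k}\frac1x\le1$. Taking $q=k-\ell+1$ in~\eqref{eq:m} gives, for $0\le\ell\le k$,
\begin{equation}\label{eq:L}
\ell\le L(k)\quad\Longleftrightarrow\quad m_\ell+\ell-1\le k .
\end{equation}

\begin{lemma}\label{lem:L}
For every integer $k\ge1$, $\ \lfloor(1-1/e)k\rfloor\le L(k)\le(1-1/e)(k+1)$.
\end{lemma}

\begin{proof}
If $\ell\le(1-1/e)k$, then $\sum_{x=k-\ell+1}^{k}\frac1x\le\int_{k/e}^{k}\frac{dx}{x}=1$, which gives the first inequality. For $\ell=L(k)$ we have $1\ge\sum_{x=k-\ell+1}^{k}\frac1x\ge\int_{k-\ell+1}^{k+1}\frac{dx}{x}$, so $k+1-\ell\ge(k+1)/e$.
\end{proof}

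\section{Non-Revelation Mechanisms}

We first show where $L(k)$ comes from (Proposition~\ref{prop:identical}), then prove the main theorem (Theorem~\ref{thm:main}), and finally compare with other reward-monotone mechanisms (Theorem~\ref{thm:opt}). The three proofs are independent of one another.

\subsection{Warm-up: identical costs}

\begin{proposition}\label{prop:identical}
Suppose there are $k$ agents, each of cost $1/k$, so that $\ks=k$. Then every equilibrium of $\Harm$ has at most $L(k)$ participants.
\end{proposition}

\begin{proof}
With $\ell\ge1$ participants, the last one is paid $\frac1{m_\ell+\ell-1}$. In equilibrium this is at least her cost $\frac1k$, so $\ell\le L(k)$ by~\eqref{eq:L}.
\end{proof}

\subsection{The Harmonic Rule: identical costs are the worst case}\label{subsec:main}

\begin{theorem}[Harmonic Rule]\label{thm:main}
On every ordered instance, and in particular on every instance satisfying~\eqref{eq:model}, $\Harm$ has an equilibrium, and every equilibrium has at least $L(\ks)\ge\lfloor(1-1/e)\ks\rfloor$ participants. Hence $\Harm$ is $\left(1-\frac1e-\frac1{\ks}\right)$-decentralized on these instances.
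\end{theorem}

\begin{proof}
\emph{An equilibrium exists.} For an integer $q\ge1$, the \emph{sweep from $q$} sets a counter $x$ to $q$ and visits agents $1,\dots,n$ in turn. It offers the current agent $1/x$. If this is at least her cost, she accepts and $x$ increases by one. The sweep \emph{spends} the sum of the accepted offers.

The sweep from $n$ spends at most $1$, so there is a least $q$ whose sweep spends at most $1$. Let $S$ be the set of agents who accept in that sweep, and let $\ell=|S|$. We claim that
\begin{equation}\label{eq:sandwich}
m_\ell\le q\le m_{\ell+1}.
\end{equation}
The accepted offers are $\frac1q,\dots,\frac1{q+\ell-1}$, so~\eqref{eq:m} gives the first inequality. The second is trivial if $q=1$. Otherwise, run the sweeps from $q-1$ and from $q$ side by side. The lower counter never passes the higher one, since the counters move in unit steps and stay together once they meet. So it ends at $q+\ell$ or less, and the sweep from $q-1$ spends at most $\sum_{x=q-1}^{q+\ell-1}\frac1x$. By the minimality of $q$, this sum of $\ell+1$ terms exceeds $1$. Thus $m_{\ell+1}>q-1$ by~\eqref{eq:m}.

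Now let each $i\in S$ submit at $t_i$, and let the other agents be absent. Fix an agent $j$, and let $p=|\{i\in S:i<j\}|$. The sweep offered her $\frac1{q+p}$. She has $p$ participants ahead of her if she submits at $t_j$, and delaying cannot raise her reward. By~\eqref{eq:sandwich}, her reward for submitting at $t_j$ is
\[
\frac1{m_\ell+p}\ge\frac1{q+p}\ge c_j\quad\text{if }j\in S,
\qquad\qquad
\frac1{m_{\ell+1}+p}\le\frac1{q+p}<c_j\quad\text{if }j\notin S .
\]
So this profile is an equilibrium.

\medskip
\emph{Every equilibrium is large.} Consider any profile with $\ell<L(\ks)$ participants. By~\eqref{eq:L} applied to $\ell+1$, we have $m_{\ell+1}+\ell\le\ks$. Since $\ell<\ks\le n$, some agent is absent. Let $j$ be the absent agent of largest index. The $s=n-j$ agents after her all participate, so $s\le\ell<\ks$.

A set of $\ks$ agents of total cost at most $1$ has at least $\ks-s$ members in $\{1,\dots,j\}$, and each of these costs at least $c_j$. Hence $c_j\le\frac1{\ks-s}$. If $j$ submits at $t_j$, she is ranked ahead of the $s$ agents after her, so at most $\ell-s$ participants are ahead of her. Her reward is then at least
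\[
\frac1{m_{\ell+1}+\ell-s}\ \ge\ \frac1{\ks-s}\ \ge\ c_j .
\]
She therefore prefers to participate, and the profile is not an equilibrium. The lower bound on $L(\ks)$ is Lemma~\ref{lem:L}.
\end{proof}

\begin{remark}\label{rem:gap}
The proof of~\cite[Theorem~3.3]{GKPT} asserts that an agent who joins $\ell$ participants receives at least $1/m_{\ell+1}$. It deduces that in equilibrium every absent agent costs more than $1/m_{\ell+1}$. But $1/m_{\ell+1}$ is the \emph{largest} of the $\ell+1$ rewards, and the deduction fails on the instance of Proposition~\ref{prop:identical} for every $k\ge2$. There an equilibrium has $\ell=L(k)<k$ participants, and $m_{\ell+1}\le\ell+1\le k$ by~\eqref{eq:m}. So each absent agent has cost $1/k\le1/m_{\ell+1}$. Theorem~\ref{thm:main} shows that the statement in~\cite{GKPT} is nevertheless true.
\end{remark}

\subsection{Optimality among reward-monotone mechanisms on ordered instances}\label{subsec:opt}

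Suppose that exactly $z$ agents participate, all at time $T$, and list their rewards as $r^{(z)}_1\le\dots\le r^{(z)}_z$. Following~\cite{GKPT}, call a mechanism \emph{reward-monotone} if this list depends only on $z$ (as is implicit there) and $r^{(z)}_i\ge r^{(z+1)}_i$ whenever $i\le z<n$. The Harmonic Rule is reward-monotone, because $r^{(z)}_i=\frac1{m_z+z-i}$ and $m_z\le m_{z+1}$.

The next argument is that of~\cite[Theorem~3.4]{GKPT}. We include it because, before any approximation is made, it matches Theorem~\ref{thm:main} exactly.

\begin{theorem}\label{thm:opt}
Fix integers $k,\ell\ge1$. Suppose that a reward-monotone mechanism has an equilibrium with at least $\ell$ participants on every ordered instance with $n=\ks=k$. Then $\ell\le L(k)\le(1-1/e)(k+1)$.
\end{theorem}

\begin{proof}
Clearly $\ell\le k$. Fix $1\le i\le\ell$ and $0<\epsilon\le\frac12$, and give all $k$ agents time $T$. Give cost $\frac{1-\epsilon}{k-i+1}$ to the $k-i+1$ agents of highest priority, and cost $\frac{\epsilon}{k}$ to the other $i-1$. This instance is ordered and has $\ks=k$.

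In an equilibrium with $z\ge\ell$ participants, each participant is paid at least her cost. So at most $i-1$ of them are paid less than $\frac{1-\epsilon}{k-i+1}$, which gives $r^{(\ell)}_i\ge r^{(z)}_i\ge\frac{1-\epsilon}{k-i+1}$. Letting $\epsilon\to0$ and summing over $i$, we get
\[
1\ge\sum_{i=1}^{\ell}r^{(\ell)}_i\ge\sum_{x=k-\ell+1}^{k}\frac1x .
\]
Thus $\ell\le L(k)$, and Lemma~\ref{lem:L} gives the last inequality.
\end{proof}

\begin{remark}
The bound stated in~\cite[Theorem~3.4]{GKPT} amounts to $\ell\le(1-\frac1e)k+\frac ke\bigl(1-e^{-e^2/(2k)}\bigr)$. It follows from Theorem~\ref{thm:opt} for every $k\ge2$: the second term increases with $k$ and exceeds $0.78>1-\frac1e$ at $k=3$, while $L(2)=1$. The value $k=1$ must be excluded from that bound, since its right side is then below $L(1)=1$.
\end{remark}

\section{Conclusion}

The guarantee of the Harmonic Rule follows from a sweep of posted prices and from the incentives of the slowest absent agent. In the model of~\cite{GKPT}, with ties broken by a fixed priority order, the rule's worst equilibrium over instances with a given $\ks$ has exactly $L(\ks)$ participants. Over ordered instances, no reward-monotone mechanism guarantees more. We have not addressed whether this optimality persists without reward-monotonicity, or when only instances satisfying~\eqref{eq:model} are allowed.

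\begin{thebibliography}{GKPT24}

\bibitem[AGN14]{AGN}
Nima Anari, Gagan Goel, and Afshin Nikzad.
\newblock Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets.
\newblock In \emph{FOCS}, 2014. arXiv:1405.2452.

\bibitem[Ber92]{Berry}
Steven T. Berry.
\newblock Estimation of a model of entry in the airline industry.
\newblock \emph{Econometrica}, 60(4):889--917, 1992.

\bibitem[BNW26]{BNW}
Maryam Bahrani, Michael Neuder, and S.~Matthew Weinberg.
\newblock Adversarial procurement in blockchains.
\newblock In \emph{ACM CCS}, 2026. arXiv:2605.05559.

\bibitem[FPV15]{FPV}
Eric Friedman, Christos-Alexandros Psomas, and Shai Vardi.
\newblock Dynamic fair division with minimal disruptions.
\newblock In \emph{ACM EC}, pages 697--713, 2015.

\bibitem[GGKV13]{GGKV}
Leslie Ann Goldberg, Paul W. Goldberg, Piotr Krysta, and Carmine Ventre.
\newblock Ranking games that have competitiveness-based strategies.
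\newblock arXiv:1301.5844, 2013.

\bibitem[GKPT24]{GKPT}
Tiantian Gong, Aniket Kate, Alexandros Psomas, and Athina Terzoglou.
\newblock V3rified: Revelation vs non-revelation mechanisms for decentralized verifiable computation.
\newblock arXiv:2408.07177, 2024.

\bibitem[GNR26]{GNR}
Pranav Garimidi, Michael Neuder, and Tim Roughgarden.
\newblock Beyond winner-take-all procurement auctions.
\newblock arXiv:2603.27779, 2026.

\bibitem[Moo68]{Moore}
J.~Michael Moore.
\newblock An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs.
\newblock \emph{Management Science}, 15(1):102--109, 1968.

\bibitem[Sin10]{Singer}
Yaron Singer.
\newblock Budget feasible mechanisms.
\newblock In \emph{FOCS}, pages 765--774, 2010.

\end{thebibliography}

\end{document}
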